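# Robust Influence Maximization with Random Features Needs No Extra Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of robustness in the logistic hyperparametric model when the graph is arbitrary and the edge features are independent and symmetric. The adversary picks a $d$-dimensional hyperparameter after seeing the features and the seeds. Known algorithms take time $n^{O(d)}$ and either return a lottery or enlarge the budget $k$ by a logarithmic factor. We show that a single set of $k$ seeds, computed in polynomial time without reading the features, achieves ratio $1-1/e-\varepsilon$. For uniform features and hyperparameters in $[-1,1]^d$ the loss is $\varepsilon=\tilde O(d^{3/2}/\sqrt k)$, whatever the size of the network. The price of robustness obeys the same bound, and its decay in $k$ is tight up to logarithms. Greedy alone can fail until $k$ is nearly exponential in $d$. We repair it with a few seeds elected by the reverse reachable sets, and analyze the result through an exponential concentration inequality for decision trees of low revealment.

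## 1. Introduction

This paper concerns the influence that must be given up to guard against an unknown hyperparameter. In the independent cascade model (Kempe et al., 2003), each edge $e$ of a network on $n$ nodes transmits with probability $p_e$. The goal is to choose $k$ seeds $S$ that maximize the expected number $f_p(S)$ of nodes reached. In a hyperparametric model, $p_e$ is determined by a feature vector $x_e$ and a shared vector $\theta\in\Theta=[-B,B]^d$. Kalimeris, Kaplun and Singer (2019) introduced the objective

$$\mathrm{OPT}=\max_{|S|\le k}\ \min_{\theta\in\Theta}f_\theta(S).$$

### 1.1 Robustness under random features

**Robust influence maximization.** For a general finite family of influence functions, nontrivial guarantees require a lottery over seed sets (Chen et al., 2017) or a budget enlarged by the logarithm of the family's size (He & Kempe, 2016; Kalimeris et al., 2019), unless P = NP. The HIRO algorithm of Kalimeris et al. covers $\Theta$ by $n^{O(d)}$ points and inherits these relaxations. So does its dynamic extension (Saha et al., 2025). *Proper* solutions, meaning single sets of size $k$, are available when the family is much smaller than $k$ (Udwani, 2018), but the cover of $\Theta$ grows with $n$.

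**Random features.** Kalimeris et al. evaluate HIRO with the logistic link and with features drawn at random for each edge. In that model every fixed $\theta$ gives the same influence on average over the features, because independent noise can be absorbed into the edge probabilities (He & Kempe, 2016). This does not control the minimum over $\theta$. The adversary sees the features, and many seeds may depend on the same few edges. We therefore ask:

> *On a worst-case graph with random features, how many seeds make the hyperparameter harmless?*

### 1.2 Main result

For uniform features, a number polynomial in $d$ and $B$ suffices, independently of $n$. Let $\mathrm{OPT}_0\ge\mathrm{OPT}$ be the best influence when $\theta=0$ is known, and let

$$\varepsilon=\tilde O\left(\frac{d\,(1+B\sqrt d)}{\sqrt k}\right).$$

With high probability $\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}_0$, and a polynomial-time algorithm finds $k$ seeds with worst-case influence at least $(1-1/e-\varepsilon)\mathrm{OPT}_0$ (Theorem 2). The hidden logarithms do not involve $n$. Conversely, robustness can cost an $\Omega(\sqrt{d/k})$ fraction of $\mathrm{OPT}_0$, the ratio $1-1/e$ is optimal, and greedy alone needs $k=2^{\tilde\Theta(d)}$ (Theorem 3 and Corollary 3).

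**Techniques and related work.** Influence can be computed by searching backwards from every node (Borgs et al., 2014). We treat each search as a voter who ranks nodes in the order it meets them. An approximately stable committee of this election (Jiang et al., 2020) is a seed set that stops the searches before too many of them reach any one edge.

Schramm and Steif (2010) showed that such low *revealment* gives a variance bound. To handle all of $\Theta$ with polynomially many seeds we need exponential tails (Theorem 1). The closest tail bounds we know are those of Beck et al. (2012), which depend on the depth of the decision trees, and of Ahlberg et al. (2021), which use planar geometry to control revealment in the random environment. Ours has no depth dependence and assumes low revealment only in the average environment.

### 1.3 Paper organization

Section 2 defines the model. Section 3 proves the concentration inequality and makes it uniform in $\theta$. Section 4 gives the algorithm and Section 5 the lower bounds. The appendices contain the remaining proofs.

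## 2. Preliminaries

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Influence functions.** Let $G=(V,E)$ be a directed graph. We write $\omega\sim p$ if the bits $\omega_e$ are independent with means $p_e$, and call $e$ *live* if $\omega_e=1$. Then $f_p(S)$ is the expected number of nodes reachable from $S$ along live edges. It is nondecreasing in $p$, and monotone and submodular in $S$ (Kempe et al., 2003).

**The random feature model.** Let $\sigma(t)=1/(1+e^{-t})$ and

$$p_e(\theta)=\sigma(b_e+\theta^\top x_e),\qquad f_\theta=f_{p(\theta)}.$$

The intercepts $b_e\le0$ are arbitrary, so the *nominal* probabilities $q_e=\sigma(b_e)$ are arbitrary in $(0,\frac12]$. The features $x_e\in[-1,1]^d$ are independent across edges, and $x_e$ has the same law as $-x_e$. We set

$$\kappa=\begin{cases}(\pi^2+B^2d)^{-1/2}&\text{if every }x_e\text{ is uniform on }[-1,1]^d,\\ \sigma(-Bd)&\text{otherwise.}\end{cases}$$

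Since $0\in\Theta$, the value $\mathrm{OPT}_0=\max_{|S|\le k}f_0(S)$ bounds the worst-case influence of every $k$-set and of every lottery over $k$-sets.

**Environments.** For $0<\eta\le\frac12$, an *$\eta$-environment* is a random vector $p\in[0,1]^E$ with independent coordinates such that

$$\mathbb Ep_e=q_e,\qquad \mathbb E\min(p_e,1-p_e)\ge\eta q_e.$$

**Forests.** A *forest* is a finite family of decision trees that read bits of $\omega$ and accept or reject. Its *value* $F(p)$ is the expected number of accepting trees when $\omega\sim p$, which is multilinear in $p$. It is a *$(\lambda,\mu)$-forest* if $F(q)\le\mu$ and, for $\omega\sim q$, each edge is read by at most $\lambda$ trees in expectation. Here $\lambda,\mu>0$, and we write

$$\Delta(R)=R\sqrt{\lambda\mu}+R^2\lambda.$$

**Orthogonal decomposition.** Let $\xi=(\xi_e)_{e\in E}$ have independent, finitely valued coordinates. Every function of $\xi$ has an orthogonal Efron–Stein decomposition $\psi=\sum_{T\subseteq E}\psi_T$. The term $\psi_T$ depends only on the coordinates in $T$ and has mean zero in each of them. We use $L^2$ norms and set

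$$\psi^{(j)}=\sum_{|T|=j}\psi_T,\qquad \mathcal E(\psi)=\sum_jj\|\psi^{(j)}\|^2=\sum_e\mathbb E\operatorname{Var}_{\xi_e}\psi .$$

A randomized algorithm that queries $\xi$ has *revealment* at most $\rho$ if it reads each coordinate with probability at most $\rho$. Its *transcript* $\tau$ consists of its coins, the set $J$ of coordinates read, and their values. Given $\tau$, the unread coordinates keep their original product law.

## 3. Concentration of Influence

The goal of this section is the following inequality and a version of it that is uniform over $\Theta$. The theorem holds for every $\kappa\in(0,\frac12]$.

**Theorem 1.** *For every $(\lambda,\mu)$-forest, $\kappa$-environment $p$ and $D\ge1$,*

$$\mathbb P\big(|F(p)-F(q)|>C\Delta(D/\kappa)\big)\le e^{-D}.$$

Conditioning on a deviation changes the law of the environment. We show that the new law becomes smooth once a little more randomness is resolved, and that an algorithm of low revealment cannot detect a smooth change. Running a few of the trees is such an algorithm, and it would detect a large deviation.

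### 3.1 Low revealment implies concentration

The first two lemmas adapt the argument of Schramm and Steif (2010). For an algorithm of revealment at most $\rho$, put $\psi^{\rm out}=\sum_{T\cap J=\emptyset}\psi_T$.

**Lemma 1.** *We have $\mathbb E[\psi^{\rm out}\mid\tau]=\mathbb E\psi$ and $\mathbb E[(\psi^{\rm out})^2\mid\tau]\le\|\psi\|^2$. If $\psi=\psi^{(j)}$, then $\|\psi-\psi^{\rm out}\|^2\le j\rho\|\psi\|^2$.*

*Proof.* Given $\tau$, the terms of $\psi^{\rm out}$ involve only unread coordinates, so they keep their means, norms and orthogonality. This gives the first two claims.

Suppose that $T\cap J=\emptyset$, $|T'|=|T|$ and $T'\ne T$. Integrating over a coordinate of $T\setminus T'$ gives $\mathbb E[\psi_T\psi_{T'}\mid\tau]=0$. Hence for $\psi=\psi^{(j)}$ we have $\mathbb E[\psi\psi^{\rm out}]=\|\psi^{\rm out}\|^2$, and

$$\|\psi-\psi^{\rm out}\|^2=\sum_T\|\psi_T\|^2\,\mathbb P(T\cap J\ne\emptyset)\le j\rho\|\psi\|^2.\qquad\square$$

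**Lemma 2.** *The value of a $(\lambda,\mu)$-forest can be written as $F=F(q)+\sum_{j\ge1}F_j$, where $F_j$ is a polynomial of degree at most $j$. In every $\eta$-environment the variables $F_j(p)$ are centered and orthogonal, and $\mathbb EF_j(p)^2\le je^{-\eta j/2}\lambda\mu$. In particular $\operatorname{Var}F(p)\le4\lambda\mu/\eta^2$.*

*Proof.* Let $g_1,\dots,g_N$ be the outputs of the trees under $\omega\sim q$. Put $g=\sum_ig_i$ and $\psi=g^{(j)}$. Running a uniformly random tree $i$ has revealment at most $\lambda/N$, so Lemma 1 gives

$$\|\psi\|^2=N\,\mathbb E[g_i(\psi-\psi^{\rm out})]\le N\sqrt{\mu/N}\sqrt{j\lambda/N}\,\|\psi\|.$$

Thus $\|g^{(j)}\|^2\le j\lambda\mu$. Let $F_j$ be the multilinear extension of $g^{(j)}$. It is a linear combination of the products $\prod_{e\in T}(p_e-q_e)$ with $|T|=j$. These products are centered and orthogonal, and

$$\operatorname{Var}p_e=q_e(1-q_e)-\mathbb E[p_e(1-p_e)]\le(1-\eta/2)\,q_e(1-q_e).$$

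This bounds $\mathbb EF_j(p)^2$. The last claim follows from $\sum_jje^{-aj}\le a^{-2}$. $\square$

**Lemma 3.** *Let $h(\xi)\ge0$ satisfy $\mathbb Eh=1$ and $\mathcal E(\sqrt h)\le I$. Let $\mathcal A$ be an event determined by the transcript of an algorithm of revealment at most $\rho$. For every integer $N\ge1$,*

$$\sqrt{\mathbb E[h\mathbf 1_{\mathcal A}]}\le\sqrt{\mathbb P(\mathcal A)}+N\sqrt\rho+\sqrt{I/N}.$$

*Proof.* Let $\psi$ be the part of $\sqrt h$ of degree at most $N$. Then $\|\psi\|\le1$ and $\|\sqrt h-\psi\|\le\sqrt{I/N}$. By Lemma 1 and Cauchy–Schwarz,

$$\|\psi-\psi^{\rm out}\|\le\sum_{j\le N}\sqrt{j\rho}\,\|\psi^{(j)}\|\le N\sqrt\rho,\qquad \|\mathbf 1_{\mathcal A}\psi^{\rm out}\|^2\le\mathbb P(\mathcal A).$$

Apply the triangle inequality to $\mathbf 1_{\mathcal A}\sqrt h$. $\square$

**Three-valued environments.** Let $\xi^\eta$ be the $\eta$-environment whose coordinate $e$ equals $1$ with probability $(1-\eta)q_e$, equals $\frac12$ with probability $2\eta q_e$, and equals $0$ otherwise.

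Every $\eta$-environment $p$ can be *refined* to $\xi^\eta$. Put $m_e=c_e\min(p_e,1-p_e)$, with the constant $c_e\le1$ chosen so that $\mathbb Em_e=\eta q_e$. Given $p$, draw the values $1,\frac12,0$ with probabilities $p_e-m_e$, $2m_e$ and $1-p_e-m_e$, independently across edges. Multilinearity gives

$$F(p)=\mathbb E[F(\xi^\eta)\mid p].\tag{1}$$

In particular $\xi^\eta$ refines to $\xi^{\eta/2}$: each value $\frac12$ stays with probability $\frac12$ and otherwise becomes a fair bit. The next lemma is a form of the familiar principle that entropy lost under noise controls smoothness. Its proof is in Appendix A.

**Lemma 4.** *Let $0\le\phi(\xi^\eta)\le e^D$ have mean one, and let $h=\mathbb E[\phi\mid\xi^{\eta/2}]$. Then $\mathcal E(\sqrt h)\le12D/\eta$.*

*Proof of Theorem 1.* For $0<\eta\le\frac12$ and $D\ge1$, define

$$\Gamma(\eta,D)=\sup\big\{\mathbb E\big[\phi(\xi^\eta)\,|F(\xi^\eta)-F(q)|\big]:\ 0\le\phi\le e^D,\ \mathbb E\phi=1\big\}.$$

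We claim that, for a large absolute constant $K$,

$$\Gamma(\eta,D)\le2K\Delta(D/\eta)+\tfrac1{16}\Gamma(\eta/2,D+3).\tag{2}$$

Fix an admissible $\phi$, and put

$$\xi=\xi^{\eta/2},\quad h=\mathbb E[\phi\mid\xi],\quad R=D/\eta,\quad a=K\Delta(R),\quad s=800(\mu+2a)/a^2.$$

Consider the algorithm that runs each tree an independent $\mathrm{Poisson}(s)$ number of times. Whenever a run asks for edge $e$, the algorithm reads $\xi_e$ and answers with a fresh coin of bias $\xi_e$. Each run on its own sees $\omega\sim q$, so the revealment is at most $s\lambda$. Given $\xi$, the number $Z$ of accepting runs is Poisson with mean $sF(\xi)$.

Let $\mathcal A=\{|Z/s-F(q)|\ge a\}$ and $N=\lceil4800R\rceil$. For large $K$, Chebyshev's inequality and Lemma 2 give

$$\mathbb P(\mathcal A)\le\frac{16\lambda\mu/\eta^2+\mu/s}{a^2}\le\frac{16}{K^2}+\frac1{800}\le\frac1{400}.$$

For large $K$ we also have $N^2s\lambda\le C(K^{-2}+K^{-1})\le\frac1{400}$. Lemmas 3 and 4 now give $\mathbb E[h\mathbf 1_{\mathcal A}]\le(3/20)^2<\frac1{32}$.

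Write $Y=|F(\xi)-F(q)|$. On the event $Y\ge2a$, Chebyshev's inequality gives

$$\mathbb P(\mathcal A^c\mid\xi)\le\frac{4(\mu+Y)}{sY^2}\le\frac{\mu+2a}{sa^2}\le\frac12.$$

Hence $\mathbb E[h\mathbf 1_{Y\ge2a}]\le\frac1{16}$. Adding a constant in $[0,1]$ to $16h\mathbf 1_{Y\ge2a}$ therefore gives a function of mean one that is bounded by $e^{D+3}$. By (1) and Jensen's inequality,

$$\mathbb E\big[\phi\,|F(\xi^\eta)-F(q)|\big]\le\mathbb E[hY]\le2a+\tfrac1{16}\Gamma(\eta/2,D+3).$$

This proves (2). Since $\Gamma$ is at most the number of trees, iteration yields

$$\Gamma(\kappa,D)\le2K\Delta(D/\kappa)\sum_{i\ge0}16^{-i}\,4^i(1+3i)^2\le C\Delta(D/\kappa).$$

Finally, suppose that $\mathcal Y=\{|F(p)-F(q)|>\Gamma(\kappa,D)\}$ has probability at least $e^{-D}$. Then $\phi=\mathbb P(\mathcal Y\mid\xi^\kappa)/\mathbb P(\mathcal Y)$ is admissible. By (1), the mean of $|F(p)-F(q)|$ given $\mathcal Y$ is at most $\Gamma(\kappa,D)$, a contradiction. $\square$

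### 3.2 Covering $\Theta$ independently of the network

We first recenter the probabilities, and then bound the change in $F$ between nearby environments. Both proofs are in Appendix A.

**Lemma 5.** *For every $\theta\in\Theta$ there is a $\kappa$-environment $\tilde p(\theta)\le p(\theta)$. The coordinate $\tilde p_e(\theta)$ is a function of $x_e$ and $\theta$, and its logit is 2-Lipschitz in $\theta$ for the $\ell_1$ norm.*

**Lemma 6.** *Let $p$ be a $\kappa$-environment, let $\mathbb Ep'=q$, and let the pairs $(p_e,p'_e)$ be independent across edges. Suppose that $|p'_e-p_e|\le\frac\gamma2\min(p_e,1-p_e)$ for all $e$, where $0<\gamma\le1$. If $D\ge\log\frac e{\kappa\gamma}$ and $R=D/\kappa$, then*

$$\mathbb P\big(|F(p')-F(p)|>C\gamma R^2\Delta(R)\big)\le e^{-D}.$$

For a $(\lambda,\mu)$-forest, put $X(\theta)=|F(\tilde p(\theta))-F(q)|$.

**Lemma 7.** *Let $0<\gamma\le1$, $D\ge d\log\frac{ed(1+B)}{\kappa\gamma}$ and $R=D/\kappa$. There is a fixed set $\Theta_0\subseteq\Theta$ of at most $e^{2D}$ points such that, with probability at least $1-e^{-D}$,*

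$$\sup_\Theta X\le\max_{\Theta_0}X+C\gamma R^2\Delta(R).$$

*Proof.* Let $\gamma_i=2^{-i}\gamma$. Choose a grid $\Theta_i$ with $\lceil8Bd/\gamma_i\rceil^d\le e^{(2+i)D}$ points that comes within $\ell_1$ distance $\gamma_i/8$ of every point of $\Theta$. Link each point of $\Theta_{i+1}$ to a nearest point of $\Theta_i$.

Along a link the logits change by at most $\gamma_i/4$, and hence so do $\log\tilde p_e$ and $\log(1-\tilde p_e)$. Since $e^{\gamma_i/4}-1\le\gamma_i/2$, Lemma 6 applies with parameters $\gamma_i$ and $(5+2i)D$. The total failure probability is at most $\sum_{i\ge0}e^{-(2+i)D}\le e^{-D}$. Outside this event, the increments along every chain of links sum to at most

$$C\gamma R^2\Delta(R)\sum_{i\ge0}2^{-i}(5+2i)^4.$$

The grids are dense and $X$ is continuous, so the claim follows. $\square$

**Corollary 1.** *If $D\ge d\log\frac{ed(1+B)}\kappa$ and $R=D/\kappa$, then $\sup_\Theta X\le C\Delta(R)$ with probability at least $1-e^{-D}$.*

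*Proof.* We have $d\log R=d\log(d/\kappa)+d\log(D/d)\le2D$. Thus Lemma 7 applies with $\gamma=R^{-2}$ and parameter $5D$. Apply Theorem 1 with parameter $12D$ at each of the at most $e^{10D}$ points of $\Theta_0$. $\square$

## 4. Reducing Robust to Nominal Influence Maximization

The *reverse search* from $v$ starts with the list $(v)$ and processes listed nodes in order. To process $w$, it reads the edges into $w$ in a fixed order and appends the unlisted tails of the live ones. The final list $L_v(\omega)$ contains exactly the nodes that reach $v$.

Give each list $L_v(\omega)$ a weight equal to the probability of $\omega$ under $q$. The lists that meet $S$ then have total weight $f_0(S)$. Those that miss $S$ and contain $w$ have total weight equal to the *marginal gain* $f_0(S\cup\{w\})-f_0(S)$.

**Definition 1.** A node $w$ *beats* $S$ in a list if $w$ occurs in it and no node of $S$ occurs at or before $w$. The *load* of $S$ is the maximum over $w$ of the weight of the lists in which $w$ beats $S$.

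The search *stopped at $S$* halts when it is about to process a node of $S$. It reads an edge into $w$ only if $w$ beats $S$. So $p\mapsto f_p(S)$ is the value of a forest in which each edge is read by at most $\mathrm{load}(S)$ trees in expectation.

The next lemma is due to Jiang et al. (2020), who obtain a better constant. Appendix A gives a short version of their argument for partial lists.

**Lemma 8.** *Given lists of total weight $W$ and an integer $\ell\ge1$, one can find in expected polynomial time a set of at most $\ell$ nodes, called a committee, that no node beats in lists of total weight more than $64W/\ell$.*

A committee of size $\ell$ is used in the algorithm. Larger committees, used only in the analysis, show that fluctuations occur at scale $k^{-1/2}$ rather than $\ell^{-1/2}$.

**Lemma 9.** *Let $\mu=f_0(S_0)$, and suppose that all marginal gains over $S_0$ are at most $4\mu/k$. Let $1\le\ell\le k/2$, and let $S\supseteq S_0$ satisfy $|S\setminus S_0|\le\ell$ and $\mathrm{load}(S)\le100\mu/\ell$. Then $p\mapsto f_p(S)$ is a signed sum of the values of at most $2+\log_2k$ forests, with parameters satisfying*

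$$\lambda_i\le100\mu/\ell,\qquad\lambda_i\mu_i\le C\mu^2/k.$$

*Proof.* Let $r$ be minimal with $2^r\ell\ge k$. For $1\le i\le r$, let $U_i$ be a committee of size at most $2^i\ell$ for the lists that meet $S_0$. Put $S^0=S$ and $S^i=S^{i-1}\cup U_i$. Separating the lists that meet $S_0$ from those that miss it gives, for $i\ge1$,

$$\mathrm{load}(S^i)\le\frac{64\mu}{2^i\ell}+\frac{4\mu}k\le\frac{100\mu}{2^i\ell}.$$

Now write

$$f_p(S)=f_p(S^r)-\sum_{i=1}^r\big(f_p(S^i)-f_p(S^{i-1})\big).$$

The $i$-th difference is computed by the searches stopped at $S^{i-1}$, where a search accepts if it exhausts its list and that list meets $U_i$. We may take $\lambda_i=100\mu/(2^{i-1}\ell)$ and, by submodularity, $\mu_i=2^i\ell\cdot4\mu/k$. Since $|S^r\setminus S_0|\le4k$, the first term is the value of a $(100\mu/k,\,17\mu)$-forest. $\square$

**The algorithm.** For $2\le k\le n$ and $0<\delta<1$, set

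$$D=d\log\frac{ed(1+B)}\kappa+\log\frac{4k}\delta,\qquad R=\frac D\kappa,\qquad\ell=\lceil R\sqrt k\rceil.$$

> **Algorithm 1: Greedy with a committee**
>
> 1. If $\ell>k/2$, return any $k$ nodes.
> 2. Sample $M=\lceil Cn^2(n+\log(1/\delta))\rceil$ configurations $\omega\sim q$. Form all their lists $L_v(\omega)$, each with weight $1/M$.
> 3. Greedily choose a set $S_0$ of $k-\ell$ nodes to maximize the weight of the lists met.
> 4. Find a committee $U$ of size at most $\ell$ for the sampled lists that meet $S_0$.
> 5. Return $S=S_0\cup U$.

**Theorem 2.** *Let $\varepsilon=CR\log k/\sqrt k$. On every graph, Algorithm 1 runs in expected time $\mathrm{poly}(n,\log(1/\delta))$ and returns at most $k$ seeds. With probability at least $1-\delta$ over its coins and the features,*

$$\min_{\theta\in\Theta}f_\theta(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}_0.$$

*There is also a set of at most $k$ seeds, not depending on the realized features, for which this holds with $1-\varepsilon$ in place of $1-1/e-\varepsilon$.*

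*Proof.* If $\ell>k/2$, then $\varepsilon\ge1$ and there is nothing to prove. Otherwise let $k'=k-\ell\ge k/2$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the sample estimates to within $\frac14$ every value $f_0(T)$ and every weight with which a node beats a set $T$. Fix such a sample and the resulting $S$. Let $\mu=f_0(S_0)\ge k'$.

Greedy gains are nonincreasing, so every empirical marginal gain over $S_0$ is at most $(\mu+\frac14)/k'\le2.5\mu/k$. Every true marginal gain is then at most $4\mu/k$, and

$$\mathrm{load}(S)\le\frac{64(\mu+\frac14)}\ell+\frac{2.5\mu}k+\frac14\le\frac{100\mu}\ell.$$

The set $S$ is independent of the features, so Corollary 1 applies to each forest of Lemma 9. There are at most $2k$ of them. With probability at least $1-\delta/2$, simultaneously for all $\theta$,

$$f_\theta(S)\ge f_{\tilde p(\theta)}(S)\ge\mu-C\mu\log k\left(\frac R{\sqrt k}+\frac{R^2}\ell\right)\ge\mu\left(1-\frac{CR\log k}{\sqrt k}\right).\tag{3}$$

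Let $O_j=\max_{|T|=j}f_0(T)$. Submodularity implies that $O_j/j$ is nonincreasing. The greedy guarantee (Nemhauser et al., 1978) therefore gives

$$\mu\ge(1-1/e)(1-\ell/k)\,\mathrm{OPT}_0-\tfrac12.$$

Since $\ell/k\le2R/\sqrt k$ and $\mathrm{OPT}_0\ge k$, the first claim follows.

For the second, take $S_0$ of size $k'$ with $\mu=f_0(S_0)=O_{k'}\ge(1-\ell/k)\mathrm{OPT}_0$. Its marginal gains are at most $O_{k'+1}-O_{k'}\le\mu/k'$. Add a committee of size at most $\ell$ for the exact weights, and apply (3). $\square$

The proof also covers undirected graphs with one feature vector per edge. The set of nodes reached can then be generated with one coin per edge, and each edge is read from at most two endpoints. This only doubles $\lambda$.

**Corollary 2.** *Fix $d$, $B$ and $\epsilon,\delta\in(0,1)$. For every budget $k$, a polynomial-time algorithm finds at most $k$ seeds whose worst-case influence is at least $(1-1/e-\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.*

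*Proof.* If $k$ exceeds a suitable constant, use Theorem 2. Otherwise read the features, enumerate all seed sets, and evaluate each by simulation on a polynomial-size grid in $\Theta$. This suffices because $\mathrm{OPT}\ge1$ and $f_\theta(S)$ is $n|E|$-Lipschitz in $\theta$ for the $\ell_1$ norm (Kalimeris et al., 2019, Lemma 2). $\square$

With exponentially many seeds the committee can be dropped. The proof is in Appendix A.

**Corollary 3.** *Let $\epsilon,\delta\in(0,1)$ and $Y=ed(1+B)/(\kappa\epsilon\delta)$. If $k\ge Y^{Cd}$, the greedy $k$-set $S$ for $f_0$ satisfies $\min_\theta f_\theta(S)\ge(1-\epsilon)f_0(S)$ with probability at least $1-\delta$.*

## 5. Lower Bounds

All three bounds hold with uniform features and $b_e=0$.

**Theorem 3.**

*(a) If $k\ge\max(d,2)$ and $B\ge d^{-1/2}$, there is a graph with $\mathbb E[\mathrm{OPT}]\le(1-c\sqrt{d/k})\,\mathrm{OPT}_0$.*

*(b) If $B=1$, $d$ is sufficiently large and $3\le k\le2^{cd/\log d}$, there is a graph on which the greedy $k$-set $S$ for $f_0$ satisfies $\min_\theta f_\theta(S)\le e^{-\sqrt d/2}\,\mathrm{OPT}$ with probability at least $1-2/d$.*

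*(c) For fixed $d$, $B$ and $\epsilon>0$, no polynomial-time algorithm achieves ratio $1-1/e+\epsilon$ with probability $2/3$ on every graph, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

In (a), the adversary points $\theta$ against the sum of the features of $k$ disjoint edges. In (b), greedy reaches three valuable hubs through about $d/\log d$ edges, all of which the adversary can nearly close. Part (c) embeds maximum coverage. Full proofs are in Appendix B.

## 6. Conclusion

With independent uniform edge features, polynomially many seeds in $d$ and $B$ make robustness almost free on every graph. For fixed $d$ and $B$, the worst-case price of robustness is $\tilde\Theta(k^{-1/2})$. The exact dependence on $d$ remains open: at $B=d^{-1/2}$ our bounds are $\Omega(\sqrt{d/k})$ and $\tilde O(d/\sqrt k)$. We do not treat adversarial features, or features that are correlated because edges share an endpoint. The constants are large, and we make no empirical claims.

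## References

- Ahlberg, D., de la Riva, D., and Griffiths, S. On the rate of convergence in quenched Voronoi percolation. arXiv:2103.01870, 2021.
- Beck, C., Impagliazzo, R., and Lovett, S. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.
- Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. *SODA*, 2014.
- Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. *NeurIPS*, 2017.
- Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- He, X. and Kempe, D. Robust influence maximization. *KDD*, 2016.
- Jiang, Z., Munagala, K., and Wang, K. Approximately stable committee selection. *STOC*, 2020.
- Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. *ICML*, 2019.
- Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.
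- Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- Saha, A., Cautis, B., Xiao, X., and Lakshmanan, L. Hyperparametric robust and dynamic influence maximization. *AAAI*, 2025.
- Schramm, O. and Steif, J. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.
- Udwani, R. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018.

## A. Omitted Proofs

### A.1 Proof of Lemma 4

Write $\zeta=\xi^\eta$ and $\xi=\xi^{\eta/2}$. We first show that every function $u$ of one coordinate $\zeta_e$ satisfies

$$\mathbb E\operatorname{Var}(u\mid\xi_e)\ge\tfrac\eta{12}\operatorname{Var}u.\tag{4}$$

Assume $u(0)=0$, and put $z=(u(1)-u(\frac12))^2+u(\frac12)^2$. Each of the events $\xi_e=0$ and $\xi_e=1$ consists of two atoms, one of mass $\eta q_e/2$ and one of at least that mass. So the left side of (4) is at least $\eta q_ez/4$. On the other hand, $\operatorname{Var}u\le q_e(u(1)^2+u(\frac12)^2)\le3q_ez$.

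For $Y\ge0$ let $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. We have $\operatorname{Ent}Y\ge\operatorname{Var}\sqrt Y$. Indeed, after scaling to $\mathbb EY=1$, Jensen's inequality gives $\operatorname{Ent}Y\ge-2\log\mathbb E\sqrt Y\ge1-(\mathbb E\sqrt Y)^2$.

Number the edges and let $\phi_i=\mathbb E[\phi\mid\xi_{\le i},\zeta_{>i}]$, so that $\phi_0=\phi$ and $\phi_{|E|}=h$. Then

$$\begin{aligned}\operatorname{Ent}\phi_{i-1}-\operatorname{Ent}\phi_i&=\mathbb E\operatorname{Ent}(\phi_{i-1}\mid\xi_{\le i},\zeta_{>i})\\&\ge\tfrac\eta{12}\,\mathbb E\operatorname{Var}_{\zeta_i}\sqrt{\phi_{i-1}}\ \ge\ \tfrac\eta{12}\,\mathbb E\operatorname{Var}_{\xi_i}\sqrt{\phi_i}\ \ge\ \tfrac\eta{12}\,\mathbb E\operatorname{Var}_{\xi_i}\sqrt h.\end{aligned}$$

The first inequality combines the two facts above. The second holds because conditional averaging preserves the mean and does not decrease the mean of the square root. For the third, $h$ is obtained from $\phi_i$ by averaging over later coordinates, and $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. Summing over $i$ gives $\frac\eta{12}\mathcal E(\sqrt h)\le\operatorname{Ent}\phi\le D$. $\square$

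### A.2 Proof of Lemma 5

Fix $e$, and let $Z=\theta^\top x_e$ and $H(t)=\mathbb E\sigma(t+Z)$. For $b\le0$, the function $\sigma(b+z)+\sigma(b-z)$ is nondecreasing in $z\ge0$, because $|b+z|\le|b-z|$ and $\sigma'$ is even and decreasing on $[0,\infty)$. By symmetry of $Z$, it follows that $H(b_e)\ge q_e$.

There is therefore a unique $\beta(\theta)\le b_e$ with $H(\beta(\theta))=q_e$. Set $\tilde p_e=\sigma(\beta(\theta)+Z)$. Replacing $\theta$ by $\theta'$ changes $Z$ by at most $\|\theta-\theta'\|_1$. By monotonicity the same holds for $\beta$, which gives the Lipschitz bound.

It remains to show that $\mathbb E[\tilde p_e(1-\tilde p_e)]\ge\kappa q_e$. For general features this follows from $1-\tilde p_e\ge\sigma(-Bd)$.

For uniform features, $H$ is the distribution function of $\Lambda-Z$, where $\Lambda$ is an independent standard logistic variable. This law is symmetric and log-concave, with variance at most $(\pi^2+B^2d)/3$. Hence $H$ is log-concave and $H'$ is largest at $0$. A density bounded by $H'(0)$ has variance at least $1/(12H'(0)^2)$. Since $\beta\le0$,

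$$\frac{\mathbb E[\tilde p_e(1-\tilde p_e)]}{q_e}=\frac{H'(\beta)}{H(\beta)}\ge2H'(0)\ge(\pi^2+B^2d)^{-1/2}.\qquad\square$$

### A.3 Proof of Lemma 6

For $t\in[-1,1]$, the vector $p^t=p+(t/\gamma)(p'-p)$ is a $(\kappa/2)$-environment, and $p^\gamma=p'$. Let $N=\lceil KR\rceil$ for a large absolute constant $K$. Write

$$F(p^t)-F(q)=Q(t)+r(t),\qquad Q(t)=\sum_{j=1}^NF_j(p^t).$$

Then $Q$ is a polynomial of degree at most $N$. By Lemma 2, $\mathbb Er(t)^2\le64\kappa^{-2}e^{-\kappa N/8}\lambda\mu$, so

$$\mathbb P\big(|r(t)|>\gamma\sqrt{\lambda\mu}\big)\le64e^{2D-KD/8}.$$

Let $\mathcal G$ consist of $\gamma$ and the multiples of $N^{-2}$ in $[-1,1]$. Since $R\le e^{2D}$, it has at most $16K^2e^{4D}$ points. At each of them apply the last bound, and also Theorem 1 with parameter $KD$. For large $K$, with probability at least $1-e^{-D}$, we have $|r|\le\gamma\sqrt{\lambda\mu}$ and $|Q|\le C\Delta(R)$ on all of $\mathcal G$.

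Markov's inequality for polynomials states that $\max|Q'|\le N^2\max|Q|$ on $[-1,1]$. Every point is within $1/(2N^2)$ of $\mathcal G$, so $\max|Q|\le2\max_{\mathcal G}|Q|$. Therefore

$$|F(p')-F(p)|\le\gamma\max|Q'|+|r(\gamma)|+|r(0)|\le C\gamma R^2\Delta(R).\qquad\square$$

### A.4 Proof of Lemma 8

We use induction on $\ell$. For $\ell=1$ the empty set works. Otherwise let $t=\lceil\ell/2\rceil$. For a probability vector $z$ on $V$, define the convex functions

$$\Psi_w(z)=\sum_{L\ni w}\mathrm{wt}(L)\,e^{-t\,z(L_{\le w})},$$

where $L_{\le w}$ is the prefix of $L$ ending at $w$. For every probability vector $y$,

$$\sum_wy_w\Psi_w(y)\le W\int_0^\infty e^{-tu}\,du=W/t.$$

The minimax theorem gives a $z$ with $\max_w\Psi_w(z)\le W/t$. Convex optimization finds one with value at most $1.05W/t$ in polynomial time.

Draw $t$ nodes independently from $z$. Call a list *missed* if it has a prefix of $z$-mass at least $2/t$ that contains no drawn node. Each list is missed with probability at most $e^{-2}$. So after $O(1)$ attempts in expectation, the missed lists have weight at most $W/4$.

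If $w$ beats the drawn set in a list that is not missed, then $z(L_{\le w})<2/t$. Such lists have weight at most $e^2\Psi_w(z)\le16W/\ell$. Add a committee of size at most $\lfloor\ell/2\rfloor$ for the missed lists. Since $\lfloor\ell/2\rfloor\ge\ell/3$, they contribute at most $48W/\ell$ by induction. $\square$

### A.5 Proof of Corollary 3

Let $\mu=f_0(S)$. Marginal gains over $S$ are at most $\mu/k$, so $\mathrm{load}(S)\le2\mu$. Lemma 9 with $S_0=S$ and $\ell=1$, together with Lemma 2, shows that $f_{\tilde p(\theta)}(S)$ has mean $\mu$ and standard deviation at most $C\mu\log k/(\kappa\sqrt k)$.

Apply Lemma 7 to the $(2\mu,\mu)$-forest for $S$, with $\gamma=Y^{-K}$ and $D=(K+1)d\log Y$. Then $R\le(K+1)Y^2$. For a large absolute constant $K$, the error term $C\gamma R^4\mu$ is at most $\epsilon\mu/2$, and $e^{-D}\le\delta/2$.

The set $\Theta_0$ has at most $Y^{2(K+1)d}$ points. If $k\ge Y^{Cd}$, Chebyshev's inequality and a union bound give $\max_{\Theta_0}X\le\epsilon\mu/2$ with probability at least $1-\delta/2$. Finally, $f_\theta\ge f_{\tilde p(\theta)}$. $\square$

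## B. Proof of Theorem 3

We use two observations.

First, let $x_1,\dots,x_N$ be independent uniform feature vectors, and put $s_j=\operatorname{sign}\sum_ix_{ij}$. For fixed $i$, the variables $y_j=s_jx_{ij}$ are independent and lie in $[-1,1]$. By exchangeability their mean is $\mathbb E|Z|/N$, where $Z=\sum_ix_{i1}$. We have $\mathbb EZ^2=N/3$ and $\mathbb EZ^4\le3(N/3)^2$, so Hölder's inequality gives

$$\frac1{3\sqrt N}\le\mathbb Ey_j\le\frac1{\sqrt{3N}}.\tag{5}$$

Second, fix $d$, $B$ and $\alpha>0$. By Hoeffding's inequality on a finite grid in $\Theta$, the probabilities of $W$ given edges sum to $(1\pm\alpha)W/2$ for all $\theta$ at once, except with probability exponentially small in $W$.

**(a)** Take $k$ disjoint directed edges. Then $\mathrm{OPT}_0=3k/2$, and every $k$-set has influence at most $k+\sum_ip_i(\theta)$. Choose $\theta=-s/\sqrt d$ with $N=k$. Since $p_i(\theta)=1-\sigma(\sum_jy_j/\sqrt d)$, it suffices to prove that

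$$\mathbb E\,\sigma\Big(\sum_jy_j/\sqrt d\Big)\ge\tfrac12+c\sqrt{d/k}.$$

Let $y'_j=x_{ij}\operatorname{sign}\sum_{i'\ne i}x_{i'j}$. These variables are symmetric. They satisfy $y'_j\le y_j$, because $y_j=|x_{ij}|$ whenever the two signs differ. With $y'$ in place of $y$ the expectation equals $\frac12$.

Replace $y'_j$ by $y_j$ one coordinate at a time. At each step, the sum of the other terms divided by $\sqrt d$ is independent of $(y_j,y'_j)$. By (5) its second moment is at most $\frac13+\frac d{3k}\le\frac23$, so it lies in $[-2,2]$ with probability at least $\frac56$. Each of the $d$ steps therefore adds at least $\frac56\sigma'(3)/(3\sqrt{kd})$.

**(b)** Let $r=\lfloor d/(576\log d)\rfloor$, assume $k\le2^{r/2}$, and let $W$ be a sufficiently large multiple of $2^r$. The graph has:

- three *hubs*, each pointing to $W$ private leaves;
- $r$ *feeders*, each pointing to all three hubs;
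- $k$ *decoys*, each pointing to $2^{1-r}W$ private leaves.

Put $H=1+W/2$. After $i$ feeders have been chosen, the marginal gains under $f_0$ are $1+3\cdot2^{-i-1}H$ for a remaining feeder, $2^{-i}H$ for a hub, $1+2^{-r}W$ for a decoy, and at most $1$ for a leaf. Greedy therefore takes feeders while any remain, and then takes decoys.

Choose $\theta=-s$, where $s$ is built from the $N=3r$ feeder edges. For each of these edges, (5) gives $\mathbb E\sum_jy_j\ge4\sqrt{d\log d}$. By Hoeffding's inequality, $\sum_jy_j\ge2\sqrt{d\log d}$ except with probability $d^{-2}$. So with probability at least $1-1/d$, all feeder edges have $p_e(\theta)\le e^{-\sqrt d}$. In that case

$$f_\theta(S)\le k+k2^{1-r}W+3re^{-\sqrt d}(W+1)\le e^{-\sqrt d/2}W.$$

By the second observation, with probability at least $1-1/d$ the three hubs have worst-case influence at least $W$.

**(c)** We may assume $\epsilon\le1/e$. Given a set system on $u$ elements, it is NP-hard to distinguish whether some $k$ sets cover all elements or every $k$ sets cover at most $(1-1/e+\epsilon/2)u$ of them (Feige, 1998). We may assume that every element lies in some set.

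Create a node for each set and each element. Join each set to each of its elements by a constant number of disjoint two-edge paths. Each path is live with probability at least $\sigma(-Bd)^2$, so we can make each connection succeed with probability at least $1-\epsilon/100$ for all $\theta$. Give every element $W$ private leaves, where $W$ is a sufficiently large polynomial. In particular, $k$ and the number of non-leaves are both at most $\epsilon W/100$.

In the first case, the second observation gives $\mathrm{OPT}\ge(1-\epsilon/50)uW/2$ with probability at least $0.99$. In the second case, the leaves reachable from any one node belong to elements of a single set. Hence every $k$-set satisfies

$$f_0(S)\le(1-1/e+0.54\epsilon)\,uW/2.$$

In the first case, an algorithm with ratio $1-1/e+\epsilon$ returns a set with $f_0(S)\ge(1-1/e+0.98\epsilon)uW/2$. Drawing the features, running the algorithm and estimating $f_0(S)$ by simulation would distinguish the two cases in randomized polynomial time. $\square$
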